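\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\type}{\operatorname{type}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cov}{\operatorname{cov}}

\title{What Polynomial Values Can See:\\ A Sharp Degree Threshold for Anonymous Values\\ of Multichoice Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
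Fried determined the joint information of all \emph{linear} anonymous values for games with $n$ players and $m$ participation levels: they measure a space of dimension $d(n,m)=\Theta(n^m)$, out of $m^n$. We extend this theorem to anonymous values that are polynomials of any degree $k$ in the game, for fixed $m\ge2$ and $n\to\infty$. Degree $k$ behaves like $m^k$ levels. For fixed $k$, the values of degree at most $k$ measure $(1+o(1))\,d(n,m^k)/k!$ independent parameters, and uniformly in $k$ they measure $\min\{d(n,m^k),m^n\}^{1+o(1)}$. The blind spot closes at a sharp threshold. Let $c_m$ solve $(1+c)^{1+c}/c^c=m$. If $m^k\le c_mn$, only a vanishing fraction of the parameters is visible, and almost every monotone voting rule shares all these values with doubly exponentially many others. If $m^k\ge(c_m+\varepsilon)n$ with $\varepsilon>0$ fixed and $n$ large, the values jointly determine every game outside a proper algebraic subset. Hence the least degree that determines almost every game is exactly $\lfloor\log_m(c_mn)\rfloor+1$ for a set of $n$ of density one, and is this number or the next for all large $n$. The same formula gives the generation degree of the field of rational $S_n$-invariants of $(\C^m)^{\otimes n}$. Exceptional games are unavoidable: some strictly monotone games are not determined, even up to relabeling, below degree $\exp((1-o(1))\sqrt{n\log n})$.
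\end{abstract}

\section{Introduction}

\subsection{The question}

A multichoice game assigns a worth to each way of placing $n$ players at $m$ levels of participation. A value turns the game into one payoff per player, and it is \emph{anonymous} if relabeling the players relabels the payoffs. How much of a game can be learned by pooling the payoffs of all anonymous values?

For linear values the answer is known. The binary case goes back to Kleinberg and Weiss \cite{KW}, Amer, Derks and Gim\'enez \cite{ADG}, and Hern\'andez-Lamoneda, Ju\'arez and S\'anchez-S\'anchez \cite{HLJS}. The ternary case is implicit in work of Saito and Kusunoki \cite{SK}. Fried \cite{Fried} settled every $m$: linear anonymous values see the $(n)$ and $(n-1,1)$ isotypic components of game space and nothing else. All but polynomially many of the $m^n$ dimensions are invisible.

That theorem has three hypotheses: the value is anonymous, it pays individual players, and it is linear. The first two have been examined. In the binary case, player weights restore full information \cite{FriedBin}. Paying groups restores it too, but only once the groups have $n-\lceil n/m\rceil$ members \cite{Fried}. Nonlinear solutions are explicitly left outside the scope of \cite{Fried}.

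Here we keep the first two hypotheses and relax the third. A payoff may be any polynomial of degree at most $k$ in the worths. We ask how many parameters of the game such payoffs measure, and at which degree they determine the game.

\paragraph{Significance.}
The linear theorem becomes the first case of a law that covers all degrees (Table~\ref{tab:compare}). Its negative conclusion is robust: almost all parameters stay hidden up to a degree logarithmic in $n$. For most $n$, however, one further degree reveals a generic game completely, without giving up anonymity and without paying groups.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & linear \cite{Fried} & degree at most $k$\\
\midrule
visible dimension, fixed $k$ & $\sim n^m/(m-2)!$ & $\sim n^{m^k}/\bigl(k!\,(m^k-2)!\bigr)$\\
visible dimension, any $k$ & $d(n,m)$ & $\min\{d(n,m^k),m^n\}^{1+o(1)}$\\
recovery & all games, by probes of & generic games, by probes of order\\
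 & order $n-\lceil n/m\rceil$ & one, once $m^k\ge(c_m+\varepsilon)n$\\
voting collisions & a mirror pair on three voters & almost all rules, if $m^k\le c_mn$\\
\bottomrule
\end{tabular}
\caption{Linear and polynomial values, for fixed $m$ and large $n$. The last column is Theorem~\ref{thm:main} and Proposition~\ref{prop:voting}.}
\label{tab:compare}
\end{table}

\subsection{Results}

Throughout, $m\ge2$ is fixed, asymptotic notation refers to $n\to\infty$, and $\log$ is the natural logarithm. Put
\[
h(c)=(1+c)\log(1+c)-c\log c .
\]
This function increases from $0$ to $\infty$ on $(0,\infty)$, and we define $c_m$ by $h(c_m)=\log m$. Thus $c_2\approx0.294$, $c_3\approx0.642$ and $c_4=1$. Let $D_k$ be the number of independent parameters measured by the anonymous values of degree at most $k$ (Definition~\ref{def:value}).

\begin{enumerate}
\item \textbf{Dimensions} (Theorem~\ref{thm:main}(i),(ii)). We find $D_k$ asymptotically for each fixed $k$, and $\log D_k$ asymptotically for all $k$ at once.
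\item \textbf{The threshold} (Theorem~\ref{thm:main}(iii),(iv)). For $m^k\le c_mn$, the fraction $D_k/m^n$ tends to zero faster than every power of $n$. For $m^k\ge(c_m+\varepsilon)n$ and large $n$, a generic game is the only game with its payoffs.
\item \textbf{The exact degree} (Corollary~\ref{cor:degree}). For a set of $n$ of density one, generic recovery begins at degree $\lfloor\log_m(c_mn)\rfloor+1$. With four levels, this is the number of base-four digits of $n$.
\item \textbf{What still hides} (\S\ref{sec:applications}). Below the threshold almost all monotone voting rules collide. Special monotone games keep colliding far above it.
\end{enumerate}

\subsection{A chirality made visible}

\begin{example}[one part of a game reads another]\label{ex:chirality}
Let $n=m=3$. By \cite{Fried}, linear anonymous values miss exactly one number, the chirality
\[
\chi(v)=v(0,1,2)+v(1,2,0)+v(2,0,1)-v(0,2,1)-v(2,1,0)-v(1,0,2).
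\]
Let $s_i$ be the worth obtained when player $i$ is at level $1$ and the others are at level $0$. Set
\[
\psi(v)=\chi(v)\cdot(s_2-s_3,\ s_3-s_1,\ s_1-s_2).
\]
A cyclic relabeling fixes $\chi$ and rotates the three payoffs. Exchanging players $2$ and $3$ reverses the sign of both factors of $\psi_1$. So $\psi$ is an anonymous value of degree two. The $s_i$ are linearly visible, and unless they are all equal, $\psi$ reveals $\chi$. Values of degree at most two therefore determine almost every game of this size.
\end{example}

\subsection{Technique, earlier work, and limits of the claims}

In the example, the worths $s_i$ serve as a reference against which the rest of the game is measured. A payoff of degree $k$ can use $k-1$ references. Counting payoffs shows that this cannot succeed while $m^k\le c_mn$. The main task is to show that the count is asymptotically attained. We construct $k-1$ reference games that read everything at nearly the counting limit (\S\ref{sec:readers}), and then show that the references, which are themselves unknown, can be recovered as well (\S\ref{sec:recovery}).

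\emph{Known.} Besides the linear theory, the closest work concerns recovery of a generic orbit from invariants of low degree. Bandeira et al.\ \cite{BBKNPW} developed that problem, including the use of Jacobian ranks and of linear equations that extend a known part of a signal. We use both ideas. Edidin and Katz \cite{EK} showed that degree three suffices for representations containing the regular one, which is not the case here for large $n$. Lemke Oliver \cite[Corollary~4.4]{LO} showed that a permutation group with a base of size $b$ has a full set of algebraically independent invariants of degree at most $(b+1)(b+2)/2$. For profiles, $b=\lceil\log_mn\rceil$, so this gives recovery up to finite ambiguity in degree about $\frac12\log_m^2n$. Our locators in \S\ref{sec:recovery} are partial bases. Blum-Smith and Derksen \cite{BD} bound the degree of unique generic recovery by $2D_{\mathrm{span}}+1$, where $D_{\mathrm{span}}$ is the degree needed for polynomials to span the rational functions over the invariant field. Here that span has dimension $n!$, which forces $D_{\mathrm{span}}\ge(1-o(1))\log_mn$. Their bound is thus at best asymptotically twice the true degree. Finally, when $v$ is the indicator of a code, the invariants $F_\tau$ below are the coefficients of its higher-genus complete weight enumerators \cite{NRS}.

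\emph{New here.} The contributions are the dimension law, the location of the threshold including its constant, and the construction that attains it.

\emph{Not claimed.} As in \cite{Fried}, values need not satisfy efficiency or a null-player axiom. Recovery uses all values of the given degree jointly, and we make no claim about its cost or numerical stability. The results are asymptotic in $n$, and they leave the degree uncertain by one on a set of $n$ of density zero.

\section{The linear foundations}\label{sec:linear}

\emph{This section fixes notation and states the theorem that we extend.}

Let $\Sigma=\{0,\dots,m-1\}$ and $X=\Sigma^n$. Elements of $X$ are \emph{profiles}, and a \emph{game} is a function $v\in\R^X$. Complex games appear in the proofs. The group $S_n$ permutes players and acts on games by $(\sigma v)(x)=v(\sigma^{-1}x)$. A \emph{slice} is an $S_n$-orbit of profiles; there are at most $(n+1)^m$ slices. We write $e_i$ for the profile with player $i$ at level $1$ and all others at level $0$.

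\begin{theorem}[Fried \cite{Fried}]\label{thm:linear}
The payoff functionals of the linear anonymous values span the $S^{(n)}\oplus S^{(n-1,1)}$ isotypic component of $(\C^m)^{\otimes n}$. Its dimension is
\[
d(n,m)=\binom{n+m-1}{n}+(n-1)^2\binom{n+m-2}{n}.
\]
\end{theorem}

The orthogonal complement of this component is the \emph{blind space} $\mathcal N_{n,m}$.

\section{Polynomial values and their readings}\label{sec:setup}

\emph{A monomial of degree $k$ involves $k$ profiles, so each player appears in it with a list of $k$ levels. Treating that list as a single level gives a finite spanning set for all polynomial payoffs.}

\begin{definition}\label{def:value}
An \emph{anonymous value of degree at most $k$} is a polynomial map $\psi:\R^X\to\R^n$ of degree at most $k$ with $\psi_{\sigma(i)}(\sigma v)=\psi_i(v)$ for all $\sigma,i,v$. Two games are \emph{$k$-equivalent} if all such values agree on them. A game is \emph{$k$-identifiable} if no other game is $k$-equivalent to it. The \emph{visible dimension} $D_k$ is the maximum over $v$ of the dimension spanned by the gradients $\nabla\psi_i(v)$, as $\psi$ and $i$ vary.
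\end{definition}

The maximum is the same over real and complex $v$, and it is attained outside a proper algebraic subset. It equals the largest number of algebraically independent payoffs. In particular $D_1=d(n,m)$.

A \emph{$j$-array} is an $n\times j$ matrix $Y=(y^1,\dots,y^j)$ over $\Sigma$. Its columns are profiles. Its row $Y_p\in\Sigma^j$ is the \emph{pattern} of player $p$, and its \emph{type} is the multiset of its rows. The type determines the slice of each column. For a $j$-type $\tau$, a player $i$ and a pattern $\ell$, define the \emph{readings}
\[
F_{i,\ell,\tau}(v)=\sum_{\substack{\type(Y)=\tau\\ Y_i=\ell}}v(y^1)\cdots v(y^j),
\qquad
F_\tau(v)=\sum_{\type(Y)=\tau}v(y^1)\cdots v(y^j).
\]

\begin{lemma}[coverage]\label{lem:coverage}
The payoffs of anonymous values of degree at most $k$ span the same space as the constants and the readings of degree at most $k$. The $S_n$-invariant polynomials of degree at most $k$ are spanned by the constants and the $F_\tau$ of degree at most $k$. Moreover, $v$ and $v'$ are $k$-equivalent if and only if
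\[
v^{\otimes j}-v'^{\otimes j}\in\mathcal N_{n,m^j}\qquad(1\le j\le k),
\]
where $v^{\otimes j}(Y)=v(y^1)\cdots v(y^j)$ is regarded as a game with level set $\Sigma^j$.
\end{lemma}

\begin{proof}
A payoff $\psi_i$ equals its average over the stabilizer of $i$. The average of a nonconstant monomial is a multiple of some $F_{i,\ell,\tau}$. Conversely, $(F_{i,\ell,\tau})_i$ is an anonymous value, and $F_\tau=\sum_\ell F_{i,\ell,\tau}$. Averaging over $S_n$ proves the second claim. Finally, the readings of degree $j$ of $v$ are the linear readings of $v^{\otimes j}$, so Theorem~\ref{thm:linear} gives the last claim.
\end{proof}

\begin{remark}[the anchor]
We do not impose $v(\mathbf 0)=0$. The number $v(\mathbf 0)$ is a reading, and every payoff is a polynomial in it whose coefficients are payoffs in the other coordinates. Imposing the anchor therefore lowers $D_k$ by one and does not affect identifiability.
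\end{remark}

\section{The characterization}\label{sec:main}

\emph{Lemma~\ref{lem:coverage} suggests that degree $k$ is worth $m^k$ levels. By itself it gives only an upper bound, because the games $v^{\otimes k}$ are very special and their readings could be algebraically dependent. The main theorem says how little is lost.}

\begin{theorem}[characterization]\label{thm:main}
Fix $m\ge2$ and let $n\to\infty$.
\begin{enumerate}
\item[(i)] For each fixed $k\ge1$,
\[
D_k=(1+o(1))\,\frac{d(n,m^k)}{k!}=(1+o(1))\,\frac{n^{m^k}}{k!\,(m^k-2)!}.
\]
\item[(ii)] Uniformly in $k\ge1$, $\ \log D_k=(1+o(1))\log\min\{d(n,m^k),\,m^n\}$.
\item[(iii)] Uniformly over $k$ with $m^k\le c_mn$, we have $D_k\le m^n\,n^{-\omega(1)}$. For such $k$ and large $n$, almost no game is $k$-identifiable.
\item[(iv)] For each $\varepsilon>0$ there is $n_0(m,\varepsilon)$ such that, if $n\ge n_0$ and $m^k\ge(c_m+\varepsilon)n$, every game outside a proper algebraic subset is $k$-identifiable. Under the same conditions, the $S_n$-invariant polynomials of degree at most $k$ alone determine a generic complex game up to relabeling.
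\end{enumerate}
\end{theorem}

Parts (i) and (iii) are proved in \S\ref{sec:dims}, part (ii) in \S\ref{sec:readers}, and part (iv) in \S\ref{sec:recovery}.

\begin{corollary}[the exact degree]\label{cor:degree}
Let $k^*$ be the least $k$ for which Lebesgue-almost every game is $k$-identifiable, and put $k_0=\lfloor\log_m(c_mn)\rfloor+1$. Then $k^*\in\{k_0,k_0+1\}$ for all large $n$, and $k^*=k_0$ for a set of $n$ of natural density one. Both statements also hold for the least degree in which invariant polynomials generate the field of rational $S_n$-invariants of $(\C^m)^{\otimes n}$.
\end{corollary}

\begin{proof}
We have $m^{k_0-1}\le c_mn$ and $m^{k_0+1}>2c_mn$, so (iii) and (iv) give the first claim. Fix $\varepsilon>0$. A large $n$ with $k^*\ne k_0$ lies in an interval $\bigl(m^k/(c_m+\varepsilon),\,m^k/c_m\bigr)$. Summing a geometric series shows that these intervals contain at most $2\varepsilon N/c_m+O(\log N)$ integers up to $N$. Let $\varepsilon\to0$. For a finite group over $\C$, invariants generate the invariant field exactly when they separate generic orbits (see \cite[\S1]{BD}). Generation also requires $m^n$ algebraically independent invariants. So (iii) and (iv) give the same bounds for the generation degree.
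\end{proof}

\section{Dimensions}\label{sec:dims}

\emph{We first count readings. We then show that in low degree many readings can be given disjoint sets of variables, which makes them independent.}

Write
\[
Q=m^k,\qquad N(Q)=\binom{n+Q-1}{n},\qquad M=1+(n-1)(Q-1).
\]
There are $N(Q)$ types of $k$-arrays, and $N(Q)\le d(n,Q)\le n^2N(Q)$. The standard binomial estimates give $N(Q)\le e^{nh(Q/n)}$ and
\begin{equation}\label{eq:stirling}
\log N(Q)=
\begin{cases}
(1+o(1))\,Q\log(n/Q)&\text{if }Q\to\infty\text{ and }Q=o(n),\\
(1+o(1))\,n\,h(c)&\text{if }Q/n\to c\in(0,\infty).
\end{cases}
\end{equation}

\begin{lemma}[counting]\label{lem:count}
Let $R_k$ be the dimension of the linear span of the readings of degree at most $k$. Then
\[
D_k\le R_k\le M\Bigl(\frac{N(Q)}{k!}+k\,N(\lfloor3Q/4\rfloor)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\tau(\ell)$ be the multiplicity of $\ell$ in $\tau$. The relations $\sum_\ell F_{i,\ell,\tau}=F_\tau$ and $\sum_iF_{i,\ell,\tau}=\tau(\ell)F_\tau$ show that the readings of one type span at most $M$ dimensions. Permuting the columns of the type does not change this span.

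A nontrivial permutation of $k$ columns fixes at most $Q/2$ patterns, so it has at most $3Q/4$ cycles on $\Sigma^k$. A type that it fixes is determined by the total multiplicity on each cycle. By Burnside's lemma there are at most $N(Q)/k!+N(\lfloor3Q/4\rfloor)$ classes of $k$-types. Each lower degree contributes at most $N(\lfloor3Q/4\rfloor)$ types.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
It suffices to take the largest $k$ with $m^k\le c_mn$. Then $M=O(n^2)$, $N(Q)\le m^n$ and $k!=n^{\omega(1)}$. Also $N(\lfloor3Q/4\rfloor)\le e^{nh(3c_m/4)}$ is exponentially smaller than $m^n$. Hence
\begin{equation}\label{eq:below}
D_k\le R_k\le m^n\,n^{-\omega(1)}.
\end{equation}
Near each game where the readings have maximal Jacobian rank, the constant rank theorem shows that its $k$-equivalence class is a manifold of dimension $m^n-D_k>0$.
\end{proof}

For profiles $y,y'$, put
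\[
\cov(y,y')=\frac{\#\{p:y_p=y'_p=0\}}{n}-\frac{\#\{p:y_p=0\}}{n}\cdot\frac{\#\{p:y'_p=0\}}{n}.
\]
Given $\eta>0$, call $y$ and $y'$ \emph{linked} if $|\cov(y,y')|\ge\eta$. Call a $k$-type \emph{$\eta$-good} if it contains every pattern and any two of its columns are linked.

\begin{lemma}[independent readings]\label{lem:indep}
Let $k\ge2$, and let $\mathcal T$ be a set of $\eta$-good $k$-types, no two related by a column permutation. If $2k^2M^2|\mathcal T|<e^{2\eta^2n}$, then $D_k\ge|\mathcal T|$. If in addition no member of $\mathcal T$ is fixed by a nontrivial column permutation, then $D_k\ge M|\mathcal T|$.
\end{lemma}

\begin{proof}
The \emph{incidence vector} of an array $Y$ is $(\mathbf 1[Y_i=\ell])_{i,\ell}$. For $\tau\in\mathcal T$, the incidence vectors of arrays of type $\tau$ span $M$ dimensions. Indeed, every pattern occurs in $\tau$, so the differences obtained by swapping two rows span all $n\times Q$ matrices with zero row and column sums; one incidence vector adds the last dimension.

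A uniformly random array of type $\tau$ has its incidence vector outside any given proper subspace of this span with probability at least $1/M$. To see this, take $M$ arrays giving a basis and relabel all of them by one random $\sigma\in S_n$. Each becomes uniformly distributed, and at least one lies outside the subspace.

We choose, one at a time, $M$ arrays of each type in $\mathcal T$. We require that arrays of the same type have independent incidence vectors, and that columns of different arrays are never linked. A column of a random array of type $\tau$ is uniform on its slice. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, it is linked to a given profile with probability at most $2e^{-2\eta^2n}$. So a new random array violates the second requirement with probability at most $2k^2M|\mathcal T|e^{-2\eta^2n}<1/M$, and each choice can be made.

All chosen columns are distinct. Within an array this holds because every pattern occurs. A column shared by two arrays would be linked to the other columns of both, which is excluded.

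Now restrict the readings to games supported on the chosen columns. An array of type $\tau\in\mathcal T$ built from these columns has distinct, pairwise linked columns. It is therefore a column permutation of one chosen array, and that array has type $\tau$. Thus the $F_\tau$ restrict to nonconstant polynomials in disjoint sets of variables, which gives $D_k\ge|\mathcal T|$.

Under the additional hypothesis the column permutation is trivial. Then $F_{i,\ell,\tau}$ restricts to $\sum_Y\mathbf 1[Y_i=\ell]\,v^{\otimes k}(Y)$, summed over the $M$ chosen arrays of type $\tau$. By independence of the incidence vectors, each of these $M$ monomials is a linear combination of restricted readings. The resulting $M|\mathcal T|$ monomials have disjoint sets of variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For fixed $Q$, both $MN(Q)$ and $d(n,Q)$ are asymptotic to $n^Q/(Q-2)!$. The case $k=1$ is Theorem~\ref{thm:linear}, so let $k\ge2$. Lemma~\ref{lem:count} gives the upper bound.

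For the lower bound take $\eta=n^{-1/3}$. If $\tau$ is a uniformly chosen type, then $\tau/n$ converges in distribution to the uniform measure on the simplex of distributions on $\Sigma^k$. In that simplex, each of the following defines a closed null set: a coordinate vanishes; two columns have covariance zero; a nontrivial column permutation fixes the point. Hence all but $o(N(Q))$ types are $\eta$-good and have trivial stabilizer. Apply Lemma~\ref{lem:indep} to one representative of each of their $(1-o(1))N(Q)/k!$ classes. Its numerical hypothesis holds because $M$ and $|\mathcal T|$ are polynomial in $n$.
\end{proof}

\section{Readers: how part of a game sees the rest}\label{sec:readers}

\emph{Once a game is known on $k-1$ slices, readings of degree $k$ give linear equations for it on the others. This section constructs data on $k-1$ slices for which those equations are nearly as informative as counting allows.}

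\begin{definition}\label{def:reader}
Let $r=k-1$. A \emph{reader} is a tuple of nonzero complex games $v_1,\dots,v_r$ supported on distinct slices $\Omega_1,\dots,\Omega_r$. Its \emph{test functions} are
\[
f_\tau(x)=\sum_{Y:\ \type(Y,x)=\tau}v_1(y^1)\cdots v_r(y^r),
\]
where $\tau$ is a $k$-type and $Y$ runs over $r$-arrays. Their span is the \emph{view} of the reader. The reader is \emph{complete} if its view is $\C^X$.

The reader is \emph{$\delta$-thin} if, for each $j$, the profiles in $\supp v_j$ agree outside some set $\Phi_j$ of at most $\delta n$ players. It \emph{marks} player $i$ with the pattern $o\in\Sigma^r$ if, in every array of $\prod_j\supp v_j$, row $i$ equals $o$ and every other row differs from $o$ in at least two entries.
\end{definition}

Each $f_\tau$ is supported on one slice, and it vanishes unless the first $r$ column slices of $\tau$ are $\Omega_1,\dots,\Omega_r$. For such $\tau$, and any game $v$ equal to $v_j$ on $\Omega_j$ for every $j$,
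\begin{equation}\label{eq:linear}
F_\tau(v)=\sum_xf_\tau(x)\,v(x).
\end{equation}
Thinness and marks will be needed in \S\ref{sec:recovery}.

The difficulty is that the weight $v_1(y^1)\cdots v_r(y^r)$ must factor over the columns. We begin with a bounded block of players and an arbitrary weight.

\begin{lemma}[one block]\label{lem:block}
Let $0<c'<c''$. There are positive integers $L,B$ with $m^{L+1}\le c''B$, and a complex function $w$ on $B\times L$ matrices over $\Sigma$, such that the functions
\[
g_\tau(x)=\sum_{A:\ \type(A,x)=\tau}w(A)\qquad(x\in\Sigma^B)
\]
span a space $W_0$ of dimension at least $\min\{m^B,e^{Bh(c')}\}$.
\end{lemma}

\begin{proof}
Put $s=m^L$ and $B=\lceil ms/c''\rceil$, with $L$ large. The matrices $\mathbf 1[\type(A,x)=\tau]$ form a basis of the $S_B$-equivariant maps $(\C^s)^{\otimes B}\to(\C^m)^{\otimes B}$. So $W_0$ consists of the images of $w$ under all these maps.

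Schur--Weyl duality \cite{FH} gives $(\C^s)^{\otimes B}=\bigoplus_\lambda S^\lambda\otimes M^s_\lambda$, and likewise for $m$, where $M^m_\lambda\ne0$ exactly when $\lambda$ has at most $m$ rows. Choose $w$ so that each component, viewed as a matrix, has the largest possible rank. The equivariant maps act by arbitrary linear maps $M^s_\lambda\to M^m_\lambda$. Therefore
\begin{equation}\label{eq:W0}
\dim W_0=\sum_\lambda\min\{\dim S^\lambda,\dim M^s_\lambda\}\,\dim M^m_\lambda .
\end{equation}
Let $\lambda$ have at most $m$ rows and put $t=s-m$. The hook length and hook content formulas \cite{Stanley} give
\[
\frac{\dim M^s_\lambda}{\dim S^\lambda}
=\frac1{B!}\prod_{(i,j)\in\lambda}(s+j-i)
\ge\frac1{B!}\prod_{i=1}^m\frac{(t+\lambda_i)!}{t!}
\ge\frac{\binom{mt+B}{B}}{m^B(mt+1)^m}=:\theta .
\]
The last step uses the multinomial bounds
\[
\frac{(mt+B)!}{\prod_i(t+\lambda_i)!}\le m^{mt+B},
\qquad
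\frac{(mt)!}{(t!)^m}\ge\frac{m^{mt}}{(mt+1)^m}.
\]
By \eqref{eq:W0}, $\dim W_0\ge\min\{1,\theta\}\,m^B$. As $L\to\infty$ we have $mt/B\to c''$, so $B^{-1}\log(\theta m^B)\to h(c'')>h(c')$.
\end{proof}

\begin{proposition}[readers at the counting limit]\label{prop:reader}
Fix $0<c'<c$ and $0<\delta<1$. Let $n$ be large, let $k$ be the integer with $cn\le m^k<mcn$, and let $I$ be a set of at most $n/\log^2n$ players. There is a subspace $W\subseteq\C^X$ with the following properties.
\begin{enumerate}
\item[(a)] $\log\dim W\ge(1-\delta)\,n\min\{h(c'),\log m\}$, and $W=\C^X$ if $c'\ge c_m$.
\item[(b)] For every family of at most $\sqrt n$ forbidden slices, there is a $\delta$-thin reader that avoids them, marks every player of $I$, and has a view containing $W$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof idea. Split most players into blocks, and let each of $J$ groups of $L$ columns serve a $1/J$ share of the blocks. To imitate the weight $w$, the columns in a group must coordinate. Each writes the group's entire intended matrix on a set of tag players, and the type checks that the copies agree. All groups share the tag players, so these form only an $O(1/J)$ fraction of the players. One further column reads the last profile on the tag players.}

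\begin{proof}
Choose $c''\in(c',c)$ and take $L,B,w,W_0$ from Lemma~\ref{lem:block}. Fix an integer $J$ so large that $\kappa=m^2(L+1)/J$ satisfies
\[
\kappa\le\delta/2,\qquad m\kappa\le(c-c'')/(2m).
\]
These constants do not depend on $n$, whereas $r=k-1=\Theta(\log n)$. Choose disjoint sets $\Gamma_1,\dots,\Gamma_J$ of $L$ columns each, and one more column $*$, among the $r$ columns. Let $\Gamma$ be the set of these $JL+1$ columns.

\emph{Step 1: roles.} Apart from the marked players $I$, the players are divided into:
\begin{itemize}
\item $\lceil\sqrt n\rceil+r$ \emph{serial} players for each of the $r$ columns;
\item classes $C_1,\dots,C_J$ of $q$ players each, split into \emph{blocks} of size $B$;
\item a \emph{tag} set $T'$ of size $Lq$ and a \emph{ballast} set $T''$ of size $(m-1)(L+1)q$, with union $T$;
\item \emph{display} players, indexed by $T\times\{1,\dots,m-1\}$;
\item \emph{spare} players.
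\end{itemize}
Here $q$ is the largest multiple of $B$ that fits, so there are $O(1)$ spare players. Since $q\le n/J$, the set $T$ and the display players together have $m|T|\le\kappa n$ members. The marked and serial players number $o(n)$. Hence $Jq\ge(1-\delta)n$.

\emph{Step 2: zones.} A subcube of $\Sigma^r$ is obtained by fixing some coordinates and leaving the others free. We assign pairwise disjoint subcubes, called \emph{zones}, as follows.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
owner of the zone & free coordinates\\
\midrule
each marked or spare player & none\\
each serial player of column $j$ & $j$\\
each block of $C_\gamma$ & $\Gamma_\gamma$\\
each of the two sets $T'$, $T''$ & $\Gamma$\\
each display player & $*$\\
\bottomrule
\end{tabular}
\end{center}
We also require that the point of each marked player has Hamming distance at least two from every other zone.

Such zones exist. The cube has $m^r\ge cn/m$ points. Choose the marked points greedily at pairwise distance at least two, and reserve the balls of radius one around them. This uses at most $|I|mr=o(n)$ points. Next choose and reserve the serial lines greedily. At each stage $o(n)$ points are reserved, and each lies on only one of the $m^{r-1}=\Theta(n)$ lines in a given direction.

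Now partition $\Sigma^r$ into the subcubes with free set $\Gamma$, and discard those containing a reserved point. They have bounded size, so at least $cn/m-o(n)$ points remain. Each of these subcubes can be cut without waste into zones of any one of the remaining shapes. Allowing one partly used subcube per shape, the volume needed is at most
\[
\frac nB\,m^L+m\kappa n+O(1)\le\frac{c''n}{m}+\frac{(c-c'')n}{2m}+O(1).
\]
This fits for large $n$.

\emph{Step 3: the games.} For each column $j$ we define a set of \emph{states}, and for each state a profile and a weight. At a player whose zone has coordinate $j$ fixed, the profile takes that fixed level. On the serial players of column $j$ it is a $0/1$ word that does not depend on the state. The rest is as follows, with levels added modulo $m$.
\begin{itemize}
\item If $j\notin\Gamma$, there is one state, of weight $1$.
\item If $j=*$, a state is a word $t\in\Sigma^T$, of weight $1$. The profile is $t$ on $T$, and it is $t_p+a$ at the display player $(p,a)$.
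\item If $j\in\Gamma_\gamma$, a state is a matrix $A\in\Sigma^{C_\gamma\times\Gamma_\gamma}$. On $C_\gamma$ the profile is column $j$ of $A$. On $T'$ it lists all entries of $A$, in an order common to the columns of $\Gamma_\gamma$. For each of the $(L+1)q$ levels $a$ just written, it lists $a+1,\dots,a+m-1$ on $T''$. For the first column of $\Gamma_\gamma$, the weight is $\prod_Kw(A|_K)$, over the blocks $K\subseteq C_\gamma$. For the other columns it is $1$.
\end{itemize}
Different states give different profiles. Let $v_j$ assign to each of these profiles its weight, and vanish elsewhere. It is nonzero because $w\ne0$.

On the players where a profile depends on the state, all $m$ levels occur equally often. So $v_j$ is supported on one slice. There are at most $m|T|\le\delta n$ such players, which gives thinness. Varying the number of ones in the serial word produces more than $\sqrt n+r$ different slices. We can therefore choose the serial words so that the $r$ slices are distinct and not forbidden.

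Call an $r$-array \emph{admissible} if each column is the profile of one of its states. In an admissible array, every player's row lies in that player's zone. In particular the reader marks every player of $I$.

\emph{Step 4: the view.} Let $P$ be the set of players outside the classes, and put
\[
W=\Bigl(\bigotimes_{\text{blocks }K}W_0\Bigr)\otimes\C^{\Sigma^P}.
\]
This space does not depend on the serial words. It satisfies (a) by Lemma~\ref{lem:block} and $Jq\ge(1-\delta)n$.

Fix a word $\xi\in\Sigma^P$ and, for each block $K$, a type $\tau_K$ of $B\times(L+1)$ matrices. For admissible $Y$ and $x\in X$, consider these conditions:
\begin{enumerate}
\item[(1)] on each block $K\subseteq C_\gamma$, the columns $\Gamma_\gamma$ of $Y$ together with $x$ have type $\tau_K$;
\item[(2)] each row of $Y$ in $T'$ is constant on each $\Gamma_\gamma$;
\item[(3)] each display player $(p,a)$ has entry $\xi_p+a$ in column $*$;
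\item[(4)] $x_p=y^*_p$ for each $p\in T$;
\item[(5)] $x_p=\xi_p$ for each $p\in P\setminus T$.
\end{enumerate}
Since the zones are disjoint, $\type(Y,x)$ determines the multiset of rows of the owners of each zone. Each player of $P\setminus T$ has a private zone. So whether (1)--(5) hold depends only on $\type(Y,x)$. Let $\mathcal T$ be the set of types for which they hold.

Condition (2) says that all columns of $\Gamma_\gamma$ are in the same state $A_\gamma$, in which case these columns form the matrix $A_\gamma$ on $C_\gamma$. Condition (3) says that column $*$ is in state $\xi|_T$. Given this, (4) and (5) say that $x|_P=\xi$. Summing over $A_1,\dots,A_J$, we obtain
\[
\sum_{\tau\in\mathcal T}f_\tau(x)=\mathbf 1\bigl[x|_P=\xi\bigr]\prod_Kg_{\tau_K}(x|_K).
\]
The functions on the right span $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By passing to subsequences, it suffices to treat three cases for $k=k(n)$. If $k$ is constant, use (i).

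Suppose $Q\to\infty$ and $Q=o(n)$. Then $\log n$ and $\log k!$ are $o(Q\log(n/Q))$. By \eqref{eq:stirling} and Lemma~\ref{lem:count}, it remains to show $\log D_k\ge(1-o(1))Q\log(n/Q)$. Form types from $\lfloor n/10\rfloor$ arbitrary rows, one copy of each pattern, and remaining rows divided as evenly as possible, in a fixed way, between $(0,\dots,0)$ and $(1,\dots,1)$. Any two columns have covariance at least $0.45-0.55^2-o(1)>0.1$, so these types are $0.1$-good. They form $\exp((1+o(1))Q\log(n/Q))=e^{o(n)}$ classes under column permutations. Lemma~\ref{lem:indep} gives the bound.

Suppose finally that $Q/n\to c_\infty\in(0,\infty]$. The claim is that $n^{-1}\log D_k\to\min\{h(c_\infty),\log m\}$. The upper bound follows from Lemma~\ref{lem:count} and $D_k\le m^n$. For the lower bound, fix $c'<c<c_\infty$ and $\delta$. Apply Proposition~\ref{prop:reader} with $I=\varnothing$; the degree it uses is at most $k$. There is a slice $\Omega$ such that the restrictions to $\Omega$ of the functions in $W$ span at least $(n+1)^{-m}\dim W$ dimensions. Take a reader avoiding $\Omega$. By \eqref{eq:linear}, at the game $\sum_jv_j$, the gradients of the $F_\tau$ in the coordinates of $\Omega$ include all nonzero test functions supported on $\Omega$. Thus $D_k\ge(n+1)^{-m}\dim W$. Let $c'\to c_\infty$ and $\delta\to0$.
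\end{proof}

\section{Recovery above the threshold}\label{sec:recovery}

\emph{A complete reader determines the game if the reader is known. We remove this circularity in two stages. First we find a few slices that determine themselves up to finite ambiguity. Then we use the other slices to show that the only ambiguity is relabeling.}

Fix $\varepsilon>0$ and put $c=c_m+\varepsilon$. Raising $k$ only adds information, so we may assume $cn\le m^k<mcn$. Let $n$ be large; in particular $k\ge3$. We use Proposition~\ref{prop:reader} with $c'=c_m$ and $\delta=\min\{1/2,c/m\}$, so all its readers are complete.

Partition the players into $O(\log^2n)$ sets of size at most $n/\log^2n$. For each set choose a complete $\delta$-thin reader that marks it. For each game $v_j$ in each of these readers, choose a \emph{locator}: an $r$-array $Z$ whose rows in $\Phi_j$ are pairwise distinct. This is possible because $|\Phi_j|\le cn/m\le m^r$.

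There are $O(\log^4n)$ reader games and locator columns in all. We choose them successively so that they lie in distinct slices, none equal to $E=\{e_1,\dots,e_n\}$. For readers this is Proposition~\ref{prop:reader}(b). A locator column is unconstrained on at least $n/2$ players, so it can be placed in at least $n/2$ different slices.

Let $X_0$ be the union of the slices used, and let $X_1=X\setminus X_0$. Let $a^\circ\in\C^{X_0}$ be the sum of all the reader games and of the indicators of all the locator columns. Let $G$ be the polynomial map on $\C^{X_0}$ that lists the $F_\tau$ of degree at most $k$ whose column slices lie in $X_0$.

\begin{lemma}[local recovery]\label{lem:local}
The differential of $G$ at $a^\circ$ is injective.
\end{lemma}

\begin{proof}
Let $u\in\C^{X_0}$ lie in its kernel.

\emph{Step 1.} For a slice $\Omega\subseteq X_0$, a player $i$ and a level $\ell$, put $\Omega_{i,\ell}=\{x\in\Omega:x_i=\ell\}$. We claim that if $a^\circ$ vanishes on $\Omega_{i,\ell}$, then so does $u$.

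Take one of the readers that marks $i$, with pattern $o$ and slices $\Omega_1,\dots,\Omega_r$. Let $\tau$ be a type that has column slices $\Omega_1,\dots,\Omega_r,\Omega$ and contains the row $(o,\ell)$. Differentiate $F_\tau$ at $a^\circ$ in the direction $u$. A term in which $u$ falls on one of the first $r$ columns has the form
\[
u(y^j)\,a^\circ(x)\prod_{j'\ne j}v_{j'}(y^{j'}),\qquad\type(Y,x)=\tau .
\]
Suppose the product over $j'$ is nonzero. Then $Y$ differs in at most one column from an array of $\prod_{j'}\supp v_{j'}$. By the marking property, no player other than $i$ has pattern $o$ in $Y$. The row $(o,\ell)$ therefore belongs to $i$, so $x\in\Omega_{i,\ell}$ and $a^\circ(x)=0$. All such terms vanish, and what remains is $\sum_xf_\tau(x)u(x)=0$.

The test functions of these types are supported on $\Omega_{i,\ell}$, and all other test functions of this reader vanish there. By completeness, the former span all functions on $\Omega_{i,\ell}$. This proves the claim.

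\emph{Step 2.} Let $z$ be a locator column. On its slice, $a^\circ$ is supported at $z$. By Step~1, so is $u$. The sum of a game over this slice is a coordinate of $G$, so $u(z)=0$ as well. Hence $u$ vanishes on all locator slices.

\emph{Step 3.} Let $v_j$ be a reader game, with slice $\Omega_j$, set $\Phi_j$ and locator $Z$. Let $H$ be the set of profiles in $\Omega_j$ that agree outside $\Phi_j$ with the profiles of $\supp v_j$. By Step~1, $u$ vanishes on $\Omega_j\setminus H$. For $x\in H$, differentiate $F_\tau$ with $\tau=\type(Z,x)$. By Step~2, this gives
\[
\sum_{x'\in H:\ \type(Z,x')=\tau}u(x')=0.
\]
Such an $x'$ agrees with $x$ outside $\Phi_j$. It also agrees with $x$ on $\Phi_j$, because the rows of $Z$ there are distinct. So $u(x)=0$, and $u=0$.
\end{proof}

\begin{lemma}[linear symmetries]\label{lem:symmetry}
If a linear map $\Lambda:\C^{X_1}\to\C^{X_1}$ preserves every $S_n$-invariant polynomial of degree at most three, then it is a relabeling of the players.
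\end{lemma}

\begin{proof}
The map preserves $\sum_xb(x)^2$ and $\sum_xb(x)^3$, and hence their polarizations. The first is a nondegenerate bilinear form, so $\Lambda$ is invertible. Together they determine the pointwise product, so $\Lambda$ is an automorphism of the algebra $\C^{X_1}$. It is therefore induced by a permutation of $X_1$.

This permutation preserves each slice, since slice sums are invariant. In particular it permutes $E\subseteq X_1$. After composing with a relabeling, we may assume that it fixes each $e_i$. It also preserves the invariant
\[
\sum_{i=1}^n\ \sum_{x\in X_1\setminus E}x_i\,b(e_i)\,b(x),
\]
in which levels are read as integers. Comparing coefficients shows that it preserves every coordinate $x_i$ of every $x\in X_1\setminus E$. So it is the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
We work over $\C$ in the Zariski topology, and write games as $(a,b)\in\C^{X_0}\times\C^{X_1}$. Call two games \emph{partners} if all $S_n$-invariants of degree at most $k$ agree on them.

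By Lemma~\ref{lem:local} and the theorem on the dimension of fibers \cite{Harris}, there is a nonempty open set $U\subseteq\C^{X_0}$ such that $G^{-1}(G(a))$ is finite for all $a\in U$.

Fix one of the readers in $X_0$. Consider the $F_\tau$ whose first $r$ column slices are those of this reader and whose last column slice lies in $X_1$. Their values at $(a,b)$ form a vector $C(a)b$, where the matrix $C(a)$ is polynomial in $a$. By completeness, $C(a^\circ)$ is injective. Shrinking $U$, we may assume that $C(a)$ is injective for all $a\in U$.

Proposition~\ref{prop:reader} also gives a complete reader in $X_1$. Exchanging the two sides, we obtain a vector of invariants $C'(b)a$, with $C'(b)$ injective for all $b$ in a nonempty open set $U'$.

Let $\mathcal E$ be the set of games that have a partner outside their orbit. It is constructible, by Chevalley's theorem \cite{Harris}. Suppose that it is dense. Then it contains a nonempty open set. So there is $a\in U$ such that $(a,b)\in\mathcal E$ for a nonempty open set of $b$. Every partner $(a',b')$ of $(a,b)$ has $G(a')=G(a)$, which leaves finitely many choices of $a'$. Hence there are one $a'$ and a dense set $\mathcal B\subseteq\C^{X_1}$ such that, for each $b\in\mathcal B$, the game $(a,b)$ has a partner $(a',b')$ outside its orbit.

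For these $b$ we have $C(a)b=C(a')b'$. Since $\mathcal B$ spans $\C^{X_1}$, the image of $C(a')$ contains that of $C(a)$. Thus $C(a')$ is also injective, and $b'=\Lambda b$, where $\Lambda$ is the unique linear map with $C(a')\Lambda=C(a)$. Every invariant of degree at most three on $\C^{X_1}$ agrees at $b$ and $\Lambda b$ for $b\in\mathcal B$, and hence for all $b$. By Lemma~\ref{lem:symmetry}, $\Lambda$ is a relabeling $\sigma$.

Take $b\in\mathcal B\cap U'$. The game $\sigma^{-1}(a',b')=(\sigma^{-1}a',b)$ is a partner of $(a,b)$. So $C'(b)\sigma^{-1}a'=C'(b)a$, and injectivity gives $a'=\sigma a$. Then $(a',b')=\sigma(a,b)$, a contradiction. Therefore $\mathcal E$ lies in a proper algebraic subset. This proves the statement about invariants.

The real points of that subset form a proper algebraic subset of $\R^X$. Let $v$ be a real game outside it, with distinct worths $v(e_1),\dots,v(e_n)$. Any $k$-equivalent game equals $\sigma v$ for some $\sigma$. The linear anonymous value $\psi_i(v)=v(e_i)$ forces $\sigma$ to be the identity.
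\end{proof}

\section{Applications: what still hides}\label{sec:applications}

\emph{We return to two classes of games considered in \cite{Fried}. The proofs are in Appendix~\ref{app:proofs}.}

\textbf{Voting with several levels of approval.} A \emph{voting rule} is a monotone $0/1$ game that is $0$ at the bottom profile and $1$ at the top. Fried gave two mirror-image rules on three voters that no linear anonymous index separates \cite{Fried}, and non-isomorphic binary rules on five voters that no semivalue separates \cite{FriedBin}. For large electorates, collisions are typical at every degree below the threshold.

\begin{proposition}[almost all rules collide]\label{prop:voting}
If $m^k\le c_mn$, then all but a fraction $o(1)$ of the voting rules are $k$-equivalent to at least $2^{m^n/(2mn)}$ voting rules. In particular, almost every rule is $k$-equivalent to a rule that is not a relabeling of it.
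\end{proposition}

\textbf{Monotone surplus division.} Strictly monotone games form a nonempty open set, so Theorem~\ref{thm:main}(iv) applies to almost all of them. It does not apply to all, even if relabelings are identified. Let $g(n)$ be the largest order of an element of $S_n$. Landau \cite{Landau} proved that $\log g(n)\sim\sqrt{n\log n}$.

\begin{proposition}[a circle of hidden games]\label{prop:circle}
If $k<g(n)/n$, there are infinitely many strictly monotone games that are pairwise $k$-equivalent, no two of which are relabelings of each other.
\end{proposition}

The proof is the familiar rotation argument for lower bounds on separating degrees; compare its use by Hordan, Derksen, Petrache and Dym \cite{HDPD}.

\section{Discussion and open problems}

Up to the stated errors, what anonymous values can see is governed by the number of joint types of $k$ profiles. For $k=1$ this number is polynomial, which gives the large blind space of the linear theory. Its exponential growth rate reaches that of game space at $m^k\sim c_mn$, and generic recovery begins there.

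Three questions remain. How narrow is the window above $c_mn$ in which $k^*$ can equal $k_0+1$? Is a uniformly random voting rule determined at the same threshold? Theorem~\ref{thm:main}(iv) does not answer this, since a finite class of games could lie inside the exceptional set. Finally, does the threshold change if the values must also be efficient and pay nothing to null players?

\appendix

\section{Deferred proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:voting}]
For large $n$, some layer $\{x:\sum_ix_i=s\}$ with $0<s<(m-1)n$ has at least $m^n/(mn)$ profiles. Declare all profiles of larger sum winning and all profiles of smaller sum losing, and choose freely on the layer. This gives at least $2^{m^n/(mn)}$ voting rules.

The $k$-equivalence class of a game is determined by $R_k$ readings. On a voting rule, each is an integer between $0$ and $m^{nk}$. By \eqref{eq:below}, the rules fall into at most $(m^{nk}+1)^{R_k}=2^{o(m^n/n)}$ classes. The classes with fewer than $2^{m^n/(2mn)}$ rules therefore contain a vanishing fraction of all rules. The last claim follows because $2^{m^n/(2mn)}>n!$ for large $n$.
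\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circle}]
Let $\sigma\in S_n$ have order $g=g(n)$. Let $z$ be a profile with one player at level $1$ in each nontrivial cycle of $\sigma$, and all other players at level $0$. The profiles $\sigma^jz$, for $0\le j<g$, are distinct. For real $\theta$ put
\[
v_\theta(x)=\sum_ix_i+\frac13\sum_{j=0}^{g-1}\cos\Bigl(\theta+\frac{2\pi j}{g}\Bigr)\,\mathbf 1[x=\sigma^jz].
\]
These games are strictly monotone, and $\sigma v_\theta=v_{\theta-2\pi/g}$.

Let $\psi$ be anonymous of degree at most $k$, and let player $i$ lie in a cycle of length $l\le n$. The function $\theta\mapsto\psi_i(v_\theta)$ is a trigonometric polynomial of degree at most $k$. Since $\sigma^l$ fixes $i$, it has period $2\pi l/g$. All its frequencies are then multiples of $g/l>k$, so it is constant. Thus all the $v_\theta$ are $k$-equivalent. There are infinitely many of them, and each relabeling class is finite.
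\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ADG} R.~Amer, J.~Derks, J.~M. Gim\'enez, On cooperative games, inseparable by semivalues, \emph{Int.\ J.\ Game Theory} \textbf{32} (2003), 181--188.
\bibitem{BBKNPW} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, A.~S. Wein, Estimation under group actions: recovering orbits from invariants, \emph{Appl.\ Comput.\ Harmon.\ Anal.}\ \textbf{66} (2023), 236--319.
\bibitem{BD} B.~Blum-Smith, H.~Derksen, Generic orbits, normal bases, and generation degree for fields of rational invariants, arXiv:2506.05650 (2025).
\bibitem{EK} D.~Edidin, J.~Katz, Orbit recovery from invariants of low degree in representations of finite groups, arXiv:2503.00009 (2025).
\bibitem{Fried} M.~Fried, What multichoice values cannot see: the information content of anonymous values for games with graded participation, arXiv:2608.01527 (2026).
\bibitem{FriedBin} M.~Fried, What semivalues cannot see: the information content of anonymous marginal values, arXiv:2607.07013 (2026).
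\bibitem{FH} W.~Fulton, J.~Harris, \emph{Representation Theory: A First Course}, GTM 129, Springer, 1991.
\bibitem{Harris} J.~Harris, \emph{Algebraic Geometry: A First Course}, GTM 133, Springer, 1992.
\bibitem{HLJS} L.~Hern\'andez-Lamoneda, R.~Ju\'arez, F.~S\'anchez-S\'anchez, Dissection of solutions in cooperative game theory using representation techniques, \emph{Int.\ J.\ Game Theory} \textbf{35} (2007), 395--426.
\bibitem{Hoeffding} W.~Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J.\ Amer.\ Statist.\ Assoc.}\ \textbf{58} (1963), 13--30.
\bibitem{HDPD} S.~Hordan, H.~Derksen, M.~Petrache, N.~Dym, Degree bounds for separating polynomial and neural invariants for point clouds, arXiv:2610.26612 (2026).
\bibitem{KW} N.~L. Kleinberg, J.~H. Weiss, Algebraic structure of games, \emph{Math.\ Social Sci.}\ \textbf{9} (1985), 35--44.
\bibitem{Landau} E.~Landau, \"Uber die Maximalordnung der Permutationen gegebenen Grades, \emph{Arch.\ Math.\ Phys.}\ (3) \textbf{5} (1903), 92--103.
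\bibitem{LO} R.~J. Lemke Oliver, Uniform exponent bounds on the number of primitive extensions of number fields, arXiv:2311.06947 (2023).
\bibitem{NRS} G.~Nebe, E.~M. Rains, N.~J.~A. Sloane, \emph{Self-Dual Codes and Invariant Theory}, Springer, 2006.
\bibitem{SK} M.~Saito, Y.~Kusunoki, Characterization of solutions for bicooperative games by using representation theory, \emph{J.\ Oper.\ Res.\ Soc.\ Japan} \textbf{65} (2022), 76--104.
\bibitem{Stanley} R.~P. Stanley, \emph{Enumerative Combinatorics}, vol.~2, Cambridge University Press, 1999.
\end{thebibliography}
\end{document}
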